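# Sharp moment conditions for hybrid classification with sphered data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid classifiers correct parametric density estimates by kernel or nearest neighbor factors and average the resulting posteriors over a range of smoothing parameters. In practice, the data are sphered with the pooled sample dispersion matrix, and the parametric start is a Gaussian law fitted by moments. The existing consistency theorem requires the fitted parameters to converge. This article finds exactly how far that requirement can be relaxed.

Consider populations in dimension $d\ge2$ that have densities and a finite moment of order $a<2$, and ranges of smoothing parameters that satisfy the usual consistency conditions. All weighted averages are consistent for all such populations if and only if the largest number of neighbors is $O(n^{1-(d-1)(1/a-1/2)})$ or, for kernel methods, the largest bandwidth is $O(n^{1/2-1/a})$. The critical moment orders are therefore $2(d-1)/(d+1)$ and $2d/(d+2)$. At or below them, no weight function is consistent for all these populations. The same thresholds hold for ordinary nearest neighbor and Gaussian kernel rules based on the Mahalanobis distance.

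Consistency at almost every point behaves differently. Using a Nikodym set, we show that for $k=\lceil n^\gamma\rceil$ neighbors, $0<\gamma<1$, it holds under finite variance and can fail under any weaker moment condition.

**Index Terms:** Bayes risk, heavy tails, hybrid classifier, kernel discriminant analysis, Mahalanobis distance, multi-scale analysis, nearest neighbor classification, Nikodym set.

## 1 Introduction

A plug-in classifier replaces the population densities in the Bayes rule by estimates. Parametric estimates are accurate when their model holds, while nonparametric estimates remain consistent when it fails. Chaudhuri, Ghosh and Oja [3] combined the two, building on the density estimates of Hjort and Glad [11] and Hjort and Jones [12]. They proposed three kernel methods and three nearest neighbor methods, each averaged over a range of smoothing parameters. Their Theorem 1 states that the misclassification rates converge to the Bayes risk, provided that the densities are smooth and the parameter estimates converge.

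These methods are meant as a safeguard against a wrong parametric model, and heavy tails are a familiar way for a Gaussian model to be wrong. However, the classifiers used on the benchmark data in [3] depend on sample moments twice, through the Gaussian start and through the sphering. When the variance is infinite, these moments diverge and the theorem does not apply. One would like to know how much of the safeguard survives.

Data dependent metrics have a long history. Stone [15] allowed the coordinates to be rescaled by factors whose ratios are bounded in probability. Devroye, Györfi and Lugosi [6, Chapter 26] and Hatko [10] treated random norms that remain comparable to a fixed norm. Biau *et al.* [1] obtained affine invariance from a combinatorial distance that uses no sample moments. The effect of heavy tails has also been studied for convergence rates under a fixed metric [8] and in high dimensions [2]. These results do not cover a Mahalanobis metric whose condition number diverges, and we know of no earlier sharp moment condition for it, even for the ordinary nearest neighbor rule.

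This article gives such a condition for the ordinary rules and for all six hybrid methods with a Gaussian start, in dimension $d\ge2$. The positive results need only the existence of densities and allow arbitrary data dependent weights. The matching counterexamples have smooth, linearly separable populations. We also show that, for nearest neighbor rules with infinite variance, convergence of the error rate and convergence at almost every point can come apart. For a fixed metric, both hold without moment conditions [15], [5].

## 2 Description of the classifiers

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ and the test case $(X,Y)$ be independent and identically distributed in $\mathbb R^d\times\{1,\ldots,J\}$. Throughout, $d\ge2$, and class $j$ has prior probability $\pi_j>0$ and a Lebesgue density $f_j$. No smoothness is assumed. We write $p(j\mid x)$ for the posterior probability and $|x|$ for the Euclidean norm.

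### 2.1 Hybridization after sphering

Let $n_j$, $\bar X_j$ and $\hat\Sigma_j$ be the size, mean and dispersion matrix (with divisor $n_j$) of the $j$-th training class. Priors are estimated by $n_j/n$. The pooled matrix $\hat\Sigma=\sum_j n_j\hat\Sigma_j/n$ defines the norm $\|v\|=(v'\hat\Sigma^{-1}v)^{1/2}$ and its closed balls $B(x,r)$. Let $N_j(x,r)$ count the observations from class $j$ in $B(x,r)$. Let $R_k(x)$ be the distance from $x$ to its $k$-th nearest neighbor, and put $k_j=N_j(x,R_k(x))$.

The start $\hat f_j^0$ is the $N(\bar X_j,\Sigma_j^0)$ density. Here $\Sigma_j^0=\hat\Sigma$ for all $j$ (a common matrix), or $\Sigma_j^0=\hat\Sigma_j$ for all $j$ (separate matrices). For a smoothing parameter $s$, each method of [3] gives posterior estimates of the form

$$\hat p_s(j\mid x)\ \propto\ \sum_{i:Y_i=j}K\big(\|X_i-x\|/r\big)\,w_j(x,X_i,s).$$

For nearest neighbor methods, $s=k$, $r=R_k(x)$ and $K=1_{[0,1]}$. For kernel methods, $s=r=h$ and $K(v)=e^{-v^2/2}$, except in Method-1. There, $K$ is the radial profile of the standard normal density convolved with the uniform law on the ball of radius 3. In every case $K$ is nonincreasing. The adjustment factors are as follows.

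**Method-1:** $w_j$ is $\hat f_j^0(x)$ divided by the average of $\hat f_j^0$ over $B(x,3h)$ or $B(x,R_k(x))$.

**Method-2:** $w_j$ is $\hat f_j^0(x)/\hat f_j^0(X_i)$, truncated to $[0.1,10]$.

**Method-3:** $w_j$ is $\hat f_j^0(x)$ divided by the mean of the ordinary density estimate under the fitted model. For kernels, this mean is the convolution of $\hat f_j^0$ with $N(0,h^2\hat\Sigma)$. For nearest neighbors, it is $E^0[k_j/\{n_j\operatorname{vol}B(x,R_k(x))\}]$. The expectation $E^0$ is over samples with $n_l$ draws from $\hat f_l^0$ for each $l$, the metric being held fixed.

The choice $w_j\equiv1$ gives the ordinary rules. Unless stated otherwise, each result covers the ordinary rules and all six hybrid methods, with either kind of start.

### 2.2 Multi-scale aggregation

The aggregated classifier is

$$\mathsf d_A(x)=\arg\max_j\sum_sW(s)\,\hat p_s(j\mid x),$$

where $W$ is a probability distribution on a nonrandom range $[L_n,U_n]$. We allow $W$ to depend on the training sample and on $x$. This includes the cross-validation weights of [3] and every rule for selecting one $s$ from the range.

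We call the range *admissible* if it satisfies the basic conditions of [3, Theorem 1]:

- $L_n\to\infty$ and $U_n/n\to0$, for nearest neighbor methods;
- $nL_n^d\to\infty$ and $U_n\to0$, for kernel methods.

The classifier is *consistent* if its misclassification rate $P\{\mathsf d_A(X)\ne Y\}$ converges to the Bayes risk.

### 2.3 Large sample properties

Let $\sigma_n^2$ be the largest eigenvalue of $\hat\Sigma$. For $0<a<2$, put $\tau=1/a-1/2$, and define

$$\begin{array}{lll}
\ell_n(k)=\sigma_n(k/n)^{1/(d-1)},\quad&T_n(a)=n^{1-(d-1)\tau}\quad&\text{for nearest neighbor methods,}\\[2pt]
\ell_n(h)=\sigma_nh,&T_n(a)=n^{-\tau}&\text{for kernel methods.}
\end{array}$$

In the original coordinates the neighborhoods are ellipsoids, and $\ell_n$ controls their longest axis. The first result shows that it is enough for this axis to shrink. The ellipsoids may become arbitrarily thin and may keep changing direction. All proofs are given in the Appendix.

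**Theorem 1:** *Suppose that the range is admissible and $\ell_n(U_n)\xrightarrow{P}0$. Then, for all $j$,*

$$\sup_{L_n\le s\le U_n}|\hat p_s(j\mid X)-p(j\mid X)|\xrightarrow{P}0,$$

*and $\mathsf d_A$ is consistent for every weight function.*

If the variance is finite, $\sigma_n$ is bounded in probability and every admissible range qualifies. So, for Gaussian starts, consistency needs neither the smoothness assumed in [3] nor the extra logarithmic factor required there for Method-1. For infinite variance, the next theorem gives the exact restriction on the range.

**Theorem 2:** *Let $0<a<2$, and suppose that the range is admissible.*

*(a) If $U_n=O(T_n(a))$, then $\mathsf d_A$ is consistent for every weight function whenever $E|X|^a<\infty$.*

*(b) Suppose that $L_n/T_n(a)$ is unbounded, and let $0<\epsilon<1/2$. There is a two-class problem with infinitely differentiable densities, $E|X|^a<\infty$, and supports strictly separated by a hyperplane, that has the following property. Along a subsequence of sample sizes, the misclassification rate of $\mathsf d_A$ tends to $1/2-\epsilon$ for every weight function.*

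Part (b) applies in particular to the one-point range $\{U_n\}$. Hence *all weight functions on an admissible range are consistent for all populations with $E|X|^a<\infty$ if and only if $U_n=O(T_n(a))$*. Such a range exists if and only if

$$a>\frac{2(d-1)}{d+1}\quad\text{(nearest neighbors)},\qquad\qquad a>\frac{2d}{d+2}\quad\text{(kernels)}.$$

At or below these values, part (b) applies to every admissible range. Customary amounts of smoothing need more moments. In the plane, $k\asymp n^{2/3}$ requires exactly $a\ge6/5$, and $h\asymp n^{-1/6}$ requires exactly $a\ge3/2$.

## 3 Results on examples with one heavy tailed variable

The failure in Theorem 2(b) occurs because sphering can remove a variable altogether.

**Theorem 3:** *Write $X=(\xi,Z)$ with $Z\in\mathbb R^{d-1}$, and suppose that $E\xi^2=\infty$ and $E|Z|^2<\infty$. Let the range be admissible, with $\ell_n(L_n)\xrightarrow{P}\infty$. If the start uses separate matrices, assume also that the ratios of the classwise averages of $\xi_i^2$ are bounded in probability. Then, for all $j$,*

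$$\sup_{L_n\le s\le U_n}|\hat p_s(j\mid X)-P(Y=j\mid Z)|\xrightarrow{P}0.$$

*If the two conditions in probability hold only along a subsequence, so does the conclusion.*

**Example-1.** Let $E|Z|^2<\infty$ and $P(|\xi|>t\mid Y=j)\sim c_jt^{-\nu}$, where $c_j>0$ and $0<\nu<2$. By the stable limit theorem [9], each classwise average of $\xi_i^2$, divided by $n^{2/\nu-1}$, converges in law to a positive random variable. It follows from (5) below that $\sigma_n$ has exact order $n^{1/\nu-1/2}$ in probability.

So the classifier is consistent if $U_n/T_n(\nu)\to0$, and its limiting posteriors ignore $\xi$ if $L_n/T_n(\nu)\to\infty$. In particular, a single Cauchy variable is ignored on *every* admissible range by the kernel methods when $d\ge2$, and by the nearest neighbor methods when $d\ge3$.

In their data analysis, the authors of [3] average over all $k=1,\ldots,n-1$, which is not an admissible range. The next example shows that this wider choice need not help.

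**Example-2.** Let $P(Y=1)=3/4$ and $P(Y=2)=1/4$. Let $Z\sim N(0,I_{d-1})$, and let $P(\zeta>t)=t^{-\nu}$ for $t\ge1$, where $0<\nu<2(d-1)/(d+1)$. Take $Y,Z,\zeta$ independent. Put $\xi=\zeta$ in class 1 and $\xi=-\zeta$ in class 2. The Bayes risk is zero.

**Theorem 4:** *In Example-2, consider an ordinary rule, or either version of Method-1 with a common matrix. For arbitrary weights on all $k\in\{1,\ldots,n\}$ or all $h>0$,*

$$\liminf_{n\to\infty}P\{\mathsf d_A(X)\ne Y\}\ge1/8.$$

## 4 Results on classification at a fixed point

The proof in [3] first establishes convergence at each point and then integrates. One may ask whether convergence at almost every point also holds in the setting of Theorem 2(a). For nearest neighbor methods it does not, and the critical moment order is then 2 in every dimension.

**Theorem 5:** *Consider any of the nearest neighbor methods.*

*(a) If $E|X|^2<\infty$ and the range is admissible, then $\sup_{L_n\le k\le U_n}|\hat p_k(j\mid x)-p(j\mid x)|\xrightarrow{P}0$ for almost every $x$ under the law of $X$.*

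*(b) Let $k=\lceil n^\gamma\rceil$ with $0<\gamma<1$, and let $0<\epsilon<1/2$. Let $\phi:[0,\infty)\to[1,\infty)$ increase to infinity, however slowly. There is a two-class problem with bounded densities, zero Bayes risk and $E\{|X|^2/\phi(|X|)\}<\infty$ in which the misclassification rate tends to zero, and yet*

$$\limsup_{n\to\infty}P(x\text{ is misclassified})=1$$

*for every $x$ in a set of probability at least $1-\epsilon$.*

The geometric input is the following theorem, which goes back to Nikodym [14] (see [7] and [13, Chapter 11]). *For $d\ge2$, there is a Lebesgue null set $G_0\subset\mathbb R^d$ such that every $x\in\mathbb R^d$ lies on a line contained in $G_0\cup\{x\}$.*

It is classical that such sets obstruct the differentiation of integrals over thin rectangles with arbitrary directions [4]. The additional step here is to make one fixed distribution produce the required shapes through its own sample dispersion matrix, at an arbitrarily small cost in moments.

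## 5 Concluding remarks

The consistency theorem for hybrid classifiers extends well beyond finite variance, and Theorem 2 locates the point where the extension stops. The thresholds are the same for the hybrid and the ordinary rules. Thus the restriction comes from the sphering, and the Gaussian start neither causes nor repairs it.

Our results concern consistency and not rates of convergence. We have not treated non-Gaussian starts. Outside admissible ranges, our lower bound covers only the methods named in Theorem 4.

## Appendix

Limits of random quantities are in probability unless stated otherwise. The positive constants $c,C$ may depend on the distribution and may change from line to line. We write $\preceq$ for the positive semidefinite order and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$. Put $S=n^{-1}\sum_iX_iX_i'$.

**Lemma 1:** With probability tending to one, for all $j$,

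$$cI\preceq\hat\Sigma_j\preceq C\hat\Sigma,\qquad\bar X_j\bar X_j'\preceq C\hat\Sigma_j,\qquad cS\preceq\hat\Sigma\preceq S.$$

If $E|X|^a<\infty$ for some $0<a<2$, then $\sigma_n=o(n^\tau)$ almost surely.

**Proof:** Choose $M$ with $P(|X|\le M\mid Y=j)>1/2$ for all $j$. Eventually at least half of class $j$ lies in this ball. The dispersion matrix of those points has a positive definite limit, because the class has a density. Keeping only their terms in $\hat\Sigma_j$, we get, for all unit vectors $e$,

$$e'\hat\Sigma_je\ge\tfrac12\max\big\{c,\ (|e'\bar X_j|-M)_+^2\big\}.$$

This gives $cI\preceq\hat\Sigma_j$ and $\bar X_j\bar X_j'\preceq C\hat\Sigma_j$. The other inequalities follow from $\hat\Sigma_j\preceq(n/n_j)\hat\Sigma$ and $S=\hat\Sigma+\sum_j(n_j/n)\bar X_j\bar X_j'$.

Finally, the Marcinkiewicz–Zygmund strong law [9], with exponent $a/2<1$, gives $\sum_i|X_i|^2=o(n^{2/a})$ almost surely. Hence $\sigma_n^2\le\operatorname{tr}S=o(n^{2\tau})$. □

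For a positive definite $m\times m$ matrix $A$, let $A(r)=\{v:v'A^{-1}v\le r^2\}$. For a finite measure $\mu$, put $M_A\mu(x)=\sup_r\mu(x+A(r))/\operatorname{vol}A(r)$. The Hardy–Littlewood inequality states that

$$\operatorname{vol}\{x:M_A\mu(x)>t\}\le3^m\mu(\mathbb R^m)/t.\tag{1}$$

A linear change of variables shows that the constant does not depend on $A$. We identify nonnegative integrable functions with measures.

**Lemma 2:** Suppose that each of $n$ independent trials produces at most one point of $\mathbb R^m$, with sub-probability density $q$. Let $N(F)$ count the points in $F$. Fix $\lambda\ge1$, and let $\mathcal F$ consist of the centered ellipsoids $F$ such that

$$A(r)\subset F\subset A(\lambda r)\text{ for some }r,\qquad n\operatorname{vol}F\ge v,\qquad\operatorname{diam}F\le\delta.$$

If $V$ has a fixed density and is independent of the trials, then

$$\sup_{F\in\mathcal F}\Big|\frac{N(V+F)}{n\operatorname{vol}F}-q(V)\Big|\to0\quad\text{as }v\to\infty,\ \delta\to0,$$

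uniformly in $n$ and $A$. For $A=I$, the same holds with $V$ replaced by any Lebesgue point of $q$.

**Proof:** Write $q=q_0+\psi$, where $q_0$ is continuous with compact support and $\int|\psi|$ is small. The average of $q$ over $x+F$ differs from $q(x)$ by at most

$$\sup_{|y-z|\le\delta}|q_0(y)-q_0(z)|+\lambda^mM_A|\psi|(x)+|\psi(x)|.$$

Sets of small volume have small probability under the law of $V$. So (1) shows that the bias tends to zero, uniformly in $A$.

Ellipsoids form a Vapnik–Chervonenkis class. Therefore, for any Borel set $F_0$, the supremum over ellipsoids $F\subset F_0$ satisfies

$$E\sup_F|N(F)-EN(F)|\le C\{EN(F_0)\}^{1/2},$$

where $C$ depends only on $m$ [16, Theorems 2.6.7 and 2.14.1].

Define $r_0$ by $n\operatorname{vol}A(\lambda r_0)=v$. Every member of $\mathcal F$ has $r\ge r_0$. Those with $2^lr_0\le r<2^{l+1}r_0$ satisfy $n\operatorname{vol}F\ge\lambda^{-m}2^{lm}v$. Their translates by $x$ lie in $x+A(2^{l+1}\lambda r_0)$, whose expected count is at most $2^{(l+1)m}v\,M_Aq(x)$. Summing over $l\ge0$ gives

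$$E\sup_{F\in\mathcal F}\frac{|N(x+F)-EN(x+F)|}{n\operatorname{vol}F}\le C\lambda^m\{M_Aq(x)/v\}^{1/2}.$$

By (1), $M_Aq(V)$ is bounded in probability, uniformly in $A$. This proves the first claim. At a Lebesgue point, $M_Iq$ is finite and the bias vanishes by definition, which proves the second. □

Let $\kappa\ge1$ be the smallest number such that $\hat\Sigma\preceq\kappa^2\Sigma_j^0$ for all $j$. For the ordinary rules, put $\kappa=1$. By Lemma 1, $\kappa\le C\sigma_n$ with probability tending to one. In the next two results, $X$ may also be replaced by a fixed point, and $n$ may run through a subsequence.

**Lemma 3:** Suppose that the range is admissible. For kernel methods, assume $\kappa U_n\to0$. For nearest neighbor methods, assume $\kappa R_{U_n}(X)\to0$ and $\kappa^{d-1}U_n/n\to0$. Then the factors $w_j(X,X_i,s)$ are uniformly bounded in probability. For each fixed $\Lambda$, they tend to 1 uniformly over $s\in[L_n,U_n]$ and $\|X_i-X\|\le\Lambda r$.

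**Proof:** Let $\Delta$ be the largest, over $j$, of the Mahalanobis distances from $X$ to $\bar X_j$ with respect to $\Sigma_j^0$. By Lemma 1, $\Delta=O_P(1)$. For all $v$,

$$\frac{\hat f_j^0(X+v)}{\hat f_j^0(X)}\le e^{\Delta^2/2},\qquad\Big|\log\frac{\hat f_j^0(X+v)}{\hat f_j^0(X)}\Big|\le\Delta\kappa\|v\|+\tfrac12\kappa^2\|v\|^2.\tag{2}$$

This proves the claim for Method-1 and Method-2. By bounded convergence, it also proves it for the kernel version of Method-3.

It remains to consider the nearest neighbor version of Method-3. We work in sphered coordinates, which leaves $w_j$ unchanged. It suffices to treat nonrandom sequences of fitted laws, points $x$ and integers $k$ for which the matrix bounds of Lemma 1 hold, $\Delta$ is bounded, $n_l/n\to\pi_l$, $k\to\infty$ and $\kappa^{d-1}k/n\to0$.

The standard deviations $\varsigma_{l1},\ldots,\varsigma_{ld}$ of $\hat f_l^0$ along its principal axes lie in $[1/\kappa,C]$, and the value $1/\kappa$ occurs for some $l$. Since $\Delta$ is bounded,

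$$c\le\hat f_l^0(x)\le C\kappa^d,\qquad\bar f:=\sum_l(n_l/n)\hat f_l^0(x)\ge c\kappa.$$

Put $v_0=k/(n\bar f)$, and let $B_t$ be the ball about $x$ of volume $tv_0$. We have $\kappa^dv_0\le C\kappa^{d-1}k/n\to0$. So, by (2), each ratio $\hat f_l^0/\hat f_l^0(x)$ tends to 1 uniformly on $B_t$ for fixed $t$.

Set aside one point of class $j$ from the simulated sample. Let $\mu(t)$ be the expected number of remaining points in $B_t$. Then

$$\mu(t)\le Ckt,\qquad\mu(t)\sim kt\ \text{ for fixed }t,\qquad\mu(t)\ge c\min(kt^{1/d},n)\ \text{ for }t\ge1.\tag{3}$$

To see the last bound, compare a ball with boxes along the principal axes. This shows that $\hat f_l^0$ gives $B(x,r)$ a mass of exact order $\prod_i\min(1,r/\varsigma_{li})$. The product grows at least linearly in $r$ until it reaches 1.

Let $t_k$ be the smallest $t$ for which $B_t$ contains $k$ of the remaining points. If the point set aside lies on the boundary of $B_t$, it is among the $k$ nearest neighbors exactly when $t<t_k$. The neighborhood then has volume $v_0\max(t,t_{k-1})$. Hence

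$$\frac1{w_j}=\int_0^\infty\psi(t)\,E^0\Big[\frac{1\{t<t_k\}}{\max(t,t_{k-1})}\Big]dt,$$

where $\psi(t)$ is the mean of $\hat f_j^0/\hat f_j^0(x)$ over the boundary of $B_t$. Here $\psi\le C$, and $\psi\to1$ uniformly on bounded sets.

By (3) and Chebyshev's inequality, $t_{k-1}\to1$ and $t_k\to1$. Also,

$$P(t_{k-1}\le t)\le\frac{\mu(t)^{k-1}}{(k-1)!}\le(Ct)^{k-1},$$

so $1/t_{k-1}$ is uniformly integrable. Thus, for any fixed $\Lambda>1$, the integral over $[0,\Lambda]$ tends to 1.

If $\Lambda$ is large, then eventually $\mu(t)\ge2k$ for all $t\ge\Lambda$. For these $t$, Chernoff's bound gives $P(t_k>t)\le e^{-ckt^{1/d}}+e^{-cn}$. Moreover, $\int\psi=1/\{v_0\hat f_j^0(x)\}\le Cn\kappa^d\le Cn^{d+1}$. So the integral over $[\Lambda,\infty)$ tends to zero. □

**Proposition 1:** Suppose that the range is admissible. Let $m\in\{d-1,d\}$, let $c_n>0$ be random, and put $D_j(r)=N_j(X,r)/(c_nr^m)$. Define

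$$[r_n^-,r_n^+]=\begin{cases}[L_n,U_n]&\text{for kernels,}\\ [(L_n/c_n)^{1/m},(U_n/c_n)^{1/m}]&\text{for nearest neighbors.}\end{cases}$$

Let $q_j\ge0$ be random variables with $q=\sum_jq_j>0$. Assume that

(i) $D_j(r)\to q_j$ uniformly on $[r_n^-/\Lambda,\Lambda r_n^+]$, for every fixed $\Lambda\ge1$;

(ii) $\kappa r_n^+\to0$;

(iii) $\sup_{r>0}D_j(r)=O_P(1)$ for kernels, and $\kappa^{d-1}U_n/n\to0$ for nearest neighbors.

Then $\hat p_s(j\mid X)\to q_j/q$ uniformly over $s\in[L_n,U_n]$.

**Proof:** For nearest neighbors, (i) gives $R_k(X)=(1+o_P(1))\{k/(c_nq)\}^{1/m}$ uniformly in $k$. Applying (i) again gives $k_j/\sum_lk_l\to q_j/q$ uniformly. Lemma 3 now yields the claim.

For kernels, we have

$$\frac1{c_nh^m}\sum_{i:Y_i=j}K(\|X_i-X\|/h)=\int_0^\infty D_j(hv)\,v^m\{-dK(v)\}.\tag{4}$$

The measure $v^m\{-dK(v)\}$ is positive and finite. By (i) and (iii), the right side tends to $q_j$ times its total mass, uniformly in $h$. The observations with $\|X_i-X\|>\Lambda h$ contribute at most $\sup_rD_j(r)\int_\Lambda^\infty v^m\{-dK(v)\}$, which is small for large $\Lambda$. By Lemma 3, inserting the factors $w_j$ does not change the limit. □

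**Proof of Theorem 1:** We apply Proposition 1 with $m=d$, $q_j=\pi_jf_j(X)$ and $c_n=n\omega_d(\det\hat\Sigma)^{1/2}$. Thus $c_nr^d=n\operatorname{vol}B(X,r)$. By Lemma 1, with probability tending to one, all eigenvalues of $\hat\Sigma$ are bounded below, and so $c_n\ge cn\sigma_n$.

For nearest neighbors, it follows that

$$c_n(r_n^-)^d=L_n\to\infty,\qquad(\sigma_nr_n^+)^d\le C\sigma_n^{d-1}U_n/n=C\,\ell_n(U_n)^{d-1}\to0.$$

For kernels, $c_n(r_n^-)^d\ge cnL_n^d\to\infty$ and $\sigma_nr_n^+=\ell_n(U_n)\to0$. Since $\kappa\le C\sigma_n$, this gives (ii) and the nearest neighbor part of (iii). The kernel part of (iii) follows from (1), applied for a given training sample to its empirical measure with $A=\hat\Sigma$.

To prove (i), we must deal with the dependence of the metric on the sample. Fix a large $M>1$, and put

$$A=I+n^{-1}\sum_iX_iX_i'\,1\{|X_i|>M\}.$$

By Lemma 1, $cA\preceq\hat\Sigma\preceq M^2A$ with probability tending to one. On this event, every $B(0,r)$ lies between $A(r')$ and $A(\lambda r')$ for some $r'$, where $\lambda$ is a constant.

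Condition on the indices and values of the observations with $|X_i|>M$. This fixes $A$. The other $n'$ observations remain independent, and their class $j$ sub-density is $\pi_jf_j(x)1\{|x|\le M\}/\alpha$. Here $\alpha=P(|X|\le M)$ and $n'/n\to\alpha$.

Over the radii in (i), the Euclidean diameter $2\sigma_nr$ of $B(X,r)$ tends to zero, and $n'\operatorname{vol}B(X,r)$ tends to infinity. If $|X|\le M-1$, these balls therefore contain only observations from the second group. Lemma 2 is uniform in $A$ and takes a supremum over all ellipsoids comparable to $A$. It thus gives (i) on the event $\{|X|\le M-1\}$. Letting $M\to\infty$ proves (i).

Proposition 1 gives the uniform convergence of the posteriors. For any weights, the misclassification rate exceeds the Bayes risk by at most $2E\max_j\sup_s|\hat p_s(j\mid X)-p(j\mid X)|$. This tends to zero by bounded convergence. □

We prove Theorem 3 next, since Theorem 2 uses it.

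**Proof of Theorem 3:** Put $\tilde\sigma_n^2=n^{-1}\sum_i\xi_i^2$, which tends to infinity almost surely. With $V_i=1+|Z_i|$, the Cauchy–Schwarz inequality gives

$$n^{-1}\sum_i|\xi_i|V_i\le Mn^{-1}\sum_iV_i+\tilde\sigma_n\Big(n^{-1}\sum_iV_i^2\,1\{|\xi_i|>M\}\Big)^{1/2}.$$

Letting $n\to\infty$ and then $M\to\infty$ shows that the left side is $o(\tilde\sigma_n)$ almost surely. Thus the class means of $\xi$ and its sample cross moments with $Z$ are $o(\tilde\sigma_n)$.

The classifiers are affine invariant, so we may take the pooled population dispersion matrix of $Z$ to be the identity. After its first row and column are divided by $\tilde\sigma_n$, the matrix $\hat\Sigma$ then tends to $I$. Consequently, almost surely,

$$\sigma_n/\tilde\sigma_n\to1,\qquad\|(t,z)\|^2=(1+o(1))\big(t^2/\sigma_n^2+|z|^2\big)\ \text{ uniformly in }(t,z).\tag{5}$$

For separate matrices, the ratio assumption forces $\xi$ to have infinite variance in every class. The same argument then applies within each class, and the ratio assumption gives $\kappa=O_P(1)$. For a common matrix, $\kappa=1$.

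We apply Proposition 1 with $m=d-1$ and $c_n=n\omega_{d-1}$. Let $q_j$ be $\pi_j$ times the class $j$ density of $Z$, evaluated at the test value $Z$. The assumptions give

$$r_n^+\to0,\qquad n(r_n^-)^{d-1}\to\infty,\qquad\sigma_nr_n^-\to\infty.$$

Fix $\delta\in(0,1)$, $M$ and $\Lambda$. By (5), with probability tending to one,

$$\{(t,z):|t|\le M,\ |z-Z|\le(1-\delta)r\}\subset B(X,r)\subset\{(t,z):|z-Z|\le(1+\delta)r\}.\tag{6}$$

The first inclusion holds for all $r\ge r_n^-/\Lambda$, and the second for all $r>0$.

Apply Lemma 2 in dimension $d-1$, with $A=I$, to the $Z_i$ from class $j$, both with and without the restriction $|\xi_i|\le M$. The restricted sub-density increases to the unrestricted one as $M\to\infty$. So letting $M\to\infty$ and $\delta\to0$ in (6) proves (i). The second inclusion and (1) give the kernel part of (iii). The remaining conditions follow from $\kappa=O_P(1)$. Every step is also valid along a subsequence. □

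**Proof of Theorem 2:** (a) By Lemma 1, $\ell_n(U_n)=O(\sigma_n/n^\tau)\to0$. Apply Theorem 1.

(b) We have $\ell_n(L_n)=\lambda_n\sigma_n/n^\tau$, where $\lambda_n$ equals $\{L_n/T_n(a)\}^{1/(d-1)}$ for nearest neighbors and $L_n/T_n(a)$ for kernels. By assumption, $\lambda_n$ is unbounded.

Put $n(0)=t_0=1$. For $m\ge1$, let $p_m=m/n(m)$ and $t_m=\{n(m)/m^3\}^{1/a}$, so that

$$p_mt_m^a=m^{-2},\qquad p_mt_m^2=m^{1-6/a}\,n(m)^{2\tau}.$$

Since $\tau>0$, we can choose the integers $n(m)$ successively so that

$$\lambda_{n(m)}\ge m^{3/a},\qquad p_m\le2^{-m-1}/n(m-1),\qquad p_mt_m^2\ge t_{m-1}^2.$$

Let $V$ have an infinitely differentiable density supported on $[1,2]$. Let $\zeta=t_mV$ with probability $p_m$, for $m\ge1$, and $\zeta=V$ otherwise. Take $Z\sim N(0,I_{d-1})$ and $P(Y=1)=1/2+\epsilon$, with $\zeta,Z,Y$ independent. Put $\xi=\zeta$ in class 1 and $\xi=-\zeta$ in class 2.

The densities are smooth, because $t_m\to\infty$, and their supports are strictly separated by $\{\xi=0\}$. Also, $E|X|^a<\infty$ and $E\xi^2=\infty$.

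Consider a sample of size $n(m)$. With probability tending to one, it contains no observation from a component with index above $m$. Class $j$ receives $(1+o_P(1))m\pi_j$ observations from component $m$. The earlier components contribute at most $4t_{m-1}^2\le4p_mt_m^2$ to either classwise average of $\xi_i^2$.

Both averages therefore lie between $p_mt_m^2/2$ and $9p_mt_m^2$, with probability tending to one. Their ratio is bounded, and (5) gives $\ell_n(L_n)\ge c\sqrt m$ at $n=n(m)$.

By Theorem 3, $\hat p_s(1\mid X)\to1/2+\epsilon$ along this subsequence, uniformly in $s$. Whatever the weights, $\mathsf d_A(X)=1$ with probability tending to one. So the misclassification rate tends to $1/2-\epsilon$. □

**Proof of Theorem 4:** By Example-1 and the choice of $\nu$, we have $\sigma_nn^{-1/(d-1)}\to\infty$.

We first consider large $k$. For any $L_n\to\infty$, we claim that $k_1/k\to3/4$ uniformly over $L_n\le k\le n$. For $k\le n^{3/4}$, this is Theorem 3.

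For larger $k$, use (6). The class counts in the two cylinders differ from their means by $O_P(\sqrt n)$, uniformly in $r$. These means are

$$n\pi_jP(\zeta\le M)\,Q((1-\delta)r)\qquad\text{and}\qquad n\pi_j\,Q((1+\delta)r),$$

where $Q(r)=P(|Z_1-Z|\le r\mid Z)$. The function $Q$ is continuous and positive. It is asymptotic to a multiple of $r^{d-1}$ at zero and tends to 1 at infinity. Hence $Q((1+\delta)r)/Q((1-\delta)r)\to1$ uniformly in $r$ as $\delta\to0$, and the claim follows on letting $M\to\infty$. Since $L_n$ was arbitrary,

$$\lim_{m\to\infty}\limsup_{n\to\infty}P(k_1<2k_2\text{ for some }k\ge m)=0.\tag{7}$$

Next, fix $m$ and order the sample by $|Z_i-Z|$. The ordered pairs $(\xi_i,Y_i)$ are independent and identically distributed, and they are independent of the test case. The first $m+1$ distances, multiplied by $n^{1/(d-1)}$, converge jointly in law to distinct positive limits. For these observations, $(\xi_i-\xi)/\sigma_n=o_P(n^{-1/(d-1)})$. By (5), with probability tending to one, the first $m$ of them are also the $m$ nearest neighbors of $X$, in the same order.

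A simple random walk with upward probability $3/4$ stays strictly positive after time zero with probability $3/4-1/4=1/2$. So the event that $Y=2$ and $k_1>k_2$ for all $k\le m$ has limiting probability at least $1/8$. Combining this with (7), we see that the event

$$Y=2,\qquad N_1(X,r)\ge(1+1/m)\,N_2(X,r)\ \text{ for all }r>0\tag{8}$$

has lower limiting probability at least $1/8-\epsilon_m$, where $\epsilon_m\to0$. By (4), the unadjusted scores are positive mixtures of these counts. So, on (8), they favor class 1 by a factor of at least $1+1/m$ at every scale.

For Method-1, it remains to show that $w_1/w_2\to1$ uniformly in the radius. In sphered coordinates the starts are $N(\mu_j,I)$. The proof of (5) shows that $|\mu_1-\mu_2|\to0$ and that the test point $x$ satisfies $|x-\mu_j|=O_P(1)$. Thus $\hat f_1^0(x)/\hat f_2^0(x)\to1$.

For $V\sim N(\mu,I)$ and any $r>0$,

$$\big|\nabla_\mu\log P(|V-x|\le r)\big|=\big|E(V-\mu\mid|V-x|\le r)\big|\le|x-\mu|+E|V-x|\le2|x-\mu|+\sqrt d.$$

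So the ratio of the two fitted ball probabilities also tends to 1, uniformly in $r$. On (8), apart from an event of vanishing probability, every scale therefore favors the wrong class, and so does every weighted average. Let $m\to\infty$. □

**Proof of Theorem 5:** (a) The matrices $\hat\Sigma$ and $\hat\Sigma_j$ have positive definite limits, so $\kappa=O_P(1)$. Let $x$ be a common Lebesgue point of the $f_j$ with $\sum_j\pi_jf_j(x)>0$. Take $m$ and $c_n$ as in the proof of Theorem 1. The last statement of Lemma 2 gives condition (i) of Proposition 1, and the other conditions follow from $U_n/n\to0$.

(b) Replace $\phi(t)$ by $\min\{\phi(t),\log(e+t)\}$. The moment condition then implies $E|X|^a<\infty$ for all $a<2$. So the misclassification rate will tend to zero by Theorem 2(a), and $\kappa^{d-1}k/n\to0$ by Lemma 1.

*Step 1: the shapes.* For a unit vector $u$ and $0<\theta\le1$, let $F(u,\theta)$ be the centered ellipsoid with semi-axis 1 along $u$ and all other semi-axes equal to $\theta$. For each integer $b\ge2$, choose an open set $G_b\supset G_0$ with $\operatorname{vol}G_b<\epsilon2^{-b-d}$, where $G_0$ is the Nikodym set of Section 4.

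Choose $\rho>0$, depending only on $b$ and $d$, so that the part of $bF(u,\theta)$ on which $|u'y|<\rho$ has volume at most $b^{-1}\operatorname{vol}F(u,\theta)$. Call the remaining compact part $C(u,\theta)$. As $\theta\downarrow0$, it decreases to two segments in direction $u$ that avoid the origin.

By the Nikodym property, every $x$ satisfies $x+C(u,\theta)\subset G_b$ for some $(u,\theta)$. For fixed $(u,\theta)$, this is an open condition on $x$. By compactness, finitely many directions $u_1,\ldots,u_N$ and one width $\theta_0$ serve all $x\in[0,1]^d$.

Choose $\theta_1,\ldots,\theta_N\le\theta_0$ so that the ellipsoids $F_{b,m}=F(u_m,\theta_m)$ have volumes $v_b\,b^{-2m(1-\gamma)}$, for some $v_b>0$. Put $H_b=G_b+\mathbb Z^d$. Then, for every $y\in\mathbb R^d$, there is an $m\le N$ such that

$$\operatorname{vol}\{(y+bF_{b,m})\setminus H_b\}\le b^{-1}\operatorname{vol}F_{b,m}.\tag{9}$$

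*Step 2: the distribution.* Order the pairs $(b,m)$ lexicographically. Choose positive definite matrices $\Gamma_{b,m}$ whose Mahalanobis balls are dilates of $F_{b,m}$. Scale them successively so that each dominates both $dI$ and twice its predecessor. For integers $n(b)$ still to be chosen, put

$$n(b,m)=n(b)\,b^{2m},\qquad p_{b,m}=\frac b{n(b,m)},\qquad\delta_b^d=\frac{n(b)^{\gamma-1}}{v_b}.$$

These definitions give

$$n(b,m)\operatorname{vol}(\delta_bF_{b,m})=n(b,m)^\gamma.\tag{10}$$

Let $X$ have law $N(0,\Gamma_{b,m}/p_{b,m})$ with probability $p_{b,m}$, and let it be uniform on $(0,1)^d$ with the remaining probability. Component $(b,m)$ contributes

$$E\big\{|V|^2/\phi\big(|V|/\sqrt{p_{b,m}}\big)\big\},\qquad V\sim N(0,\Gamma_{b,m}),$$

to $E\{|X|^2/\phi(|X|)\}$. By dominated convergence, this contribution tends to zero as $n(b)\to\infty$.

We may therefore choose $n(b)$ successively so large that the following conditions hold. Here $n^*$ is the largest sample size in the earlier blocks, with $n^*=1$ for $b=2$.

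- $n(b)>n^*$ and $\delta_b\le1/b$.
- $\sum_mp_{b,m}\le\epsilon2^{-b}/n^*$.
- Block $b$ contributes at most $2^{-b}$ to $E\{|X|^2/\phi(|X|)\}$.

The moment condition now holds. The density of $X$ is at most 1 everywhere and at least $1-\epsilon/2$ on the unit cube.

Put $Y=1$ if $X$ belongs to $H=(0,1)^d\cap\bigcup_b\delta_bH_b$, and $Y=2$ otherwise. The set $H$ is open and nonempty, and $\operatorname{vol}H\le\sum_b2^d\operatorname{vol}G_b<\epsilon/2$. So both classes have bounded densities, the Bayes risk is zero, and $(0,1)^d\setminus H$ has probability at least $1-\epsilon$.

*Step 3: the neighborhoods.* Fix $x\in(0,1)^d\setminus H$, a point of class 2. For each $b$, choose $m$ so that (9) holds at $y=x/\delta_b$. Write $n=n(b,m)$, $\Gamma=\Gamma_{b,m}$ and $F=\delta_bF_{b,m}$, and let $b\to\infty$.

The probability that the sample contains a point from a later component is at most $2/b+2^{-b}$. Component $(b,m)$ contributes $b^{-1}\sum_iV_iV_i'$ to $\Gamma^{-1/2}S\Gamma^{-1/2}$, where the $V_i$ are standard normal and their number is binomial with mean $b$. This contribution tends to $I$. The earlier components and the cube contribute a positive semidefinite matrix whose mean is at most $2I$. By Lemma 1, both $\Gamma^{-1/2}\hat\Sigma\Gamma^{-1/2}$ and its inverse are therefore bounded in probability.

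By (10), the expected number of observations in $x+2F$ is eventually at least $2n^\gamma$. So this set contains at least $k$ observations with probability tending to one. Together with the comparison of $\hat\Sigma$ and $\Gamma$, this gives

$$B(x,R_k(x))\subset x+\Lambda_bF,\qquad\Lambda_b=O_P(1).$$

For fixed $\Lambda$ and large $b$, the set $x+\Lambda F$ lies in both the unit cube and $x+bF$. By (9) and (10), its expected number of class 2 observations is at most $n^\gamma/b$. Hence $k_2/k\to0$.

Finally, $\kappa R_k(x)\le C\sigma_nR_k(x)\le C\Lambda_b\delta_b\to0$. So Lemma 3 applies, and $\hat p_k(1\mid x)\to1$. Along these sample sizes, $x$ is misclassified with probability tending to one. □

## References

[1] Biau, G., Devroye, L., Dujmović, V. and Krzyżak, A. (2012) An affine invariant k-nearest neighbor regression estimate. *J. Multivariate Anal.*, **112**, 24-34.

[2] Chan, Y.-B. and Hall, P. (2009) Robust nearest-neighbor methods for classifying high-dimensional data. *Ann. Statist.*, **37**, 3186-3203.

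[3] Chaudhuri, P., Ghosh, A. K. and Oja, H. (2009) Classification based on hybridization of parametric and nonparametric classifiers. *IEEE Trans. Pattern Anal. Machine Intell.*, **31**, 1153-1164.

[4] de Guzmán, M. (1975) *Differentiation of Integrals in $\mathbb R^n$*. Springer, Berlin.

[5] Devroye, L. (1981) On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, **9**, 1310-1319.

[6] Devroye, L., Györfi, L. and Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[7] Falconer, K. J. (1986) Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, **53**, 48-64.

[8] Gadat, S., Klein, T. and Marteau, C. (2014) Classification with the nearest neighbor rule in general finite dimensional spaces: necessary and sufficient conditions. arXiv:1411.0894.

[9] Gut, A. (2013) *Probability: A Graduate Course*, 2nd ed. Springer, New York.

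[10] Hatko, S. (2015) k-nearest neighbour classification of datasets with a family of distances. arXiv:1512.00001.

[11] Hjort, N. L. and Glad, I. (1995) Nonparametric density estimation with a parametric start. *Ann. Statist.*, **23**, 882-904.

[12] Hjort, N. L. and Jones, M. C. (1996) Locally parametric nonparametric density estimation. *Ann. Statist.*, **24**, 1619-1647.

[13] Mattila, P. (2015) *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, Cambridge.

[14] Nikodym, O. (1927) Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. *Fund. Math.*, **10**, 116-168.

[15] Stone, C. J. (1977) Consistent nonparametric regression (with discussion). *Ann. Statist.*, **5**, 595-645.

[16] van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer, New York.
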